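# A FORWARD-ACCURATE EIGENSOLVER FOR NON-HERMITIAN RANK STRUCTURED MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an order-$n$ matrix with $\|A\|_2\le1$, given exactly in a hierarchical form of off-diagonal rank $r$ with $b$-bit data. The contour-integral eigensolver of Ye, Xia, Chan, Cauley, and Balakrishnan finds its eigenpairs in $\mathcal O(rn^2)$ flops, under assumptions on the spectrum and on the convergence. We give a randomized eigensolver that needs $\tilde{\mathcal O}(r^{\omega-2}n^2)$ bit operations and no such assumptions. Here $\omega$ is any number above the matrix multiplication exponent, and $\tilde{\mathcal O}$ hides a polynomial in $b+\log(n/\varepsilon)$. With high probability, it returns the exact characteristic polynomial, all the eigenvalues with forward error at most $\varepsilon$, and corresponding vectors with residuals at most $\varepsilon$. The matrix may be defective and its eigenvalues may be clustered. If the eigenvalues are simple and at least $\gamma$ apart, we also find all the unit eigenvectors with forward error $\varepsilon$ in $\tilde{\mathcal O}(r^{\omega}n^2)$ bit operations. This cost is polylogarithmic in $1/\gamma$ and does not involve the condition number of the eigenvector matrix. For bounded $r$, the costs match the size of the eigenvector matrix up to the hidden factors.

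**Key words.** non-Hermitian eigensolver, rank structure, forward error, bit complexity, contour integral, block Krylov sequence.

**AMS subject classifications.** 15A18, 65F15, 68Q25, 68W30.

## 1. Introduction

We study the eigenvalue problem

$$Ax=\lambda x,\qquad A\in\mathbb C^{n\times n},\qquad \|A\|_2\le1, \tag{1.1}$$

where $A$ is non-Hermitian and rank structured, for instance hierarchically semiseparable (HSS) of rank $r$. Ye, Xia, Chan, Cauley, and Balakrishnan [20, Theorem 4.1] combine quadsection with structured subspace iterations and obtain all the eigenpairs in $\mathcal O(rn^2)+\mathcal O(r^2n)$ flops. Their count supposes that $A$ is diagonalizable, that the number of iterations is bounded, and that the quadtree has few nodes. It comes with no error bound, and clustered eigenvalues are left open.

Backward stability would not guarantee accurate answers to (1.1). The tridiagonal Toeplitz matrix with zero diagonal and off-diagonals $1/2$ and $1/8$ has the real eigenvalues $\frac12\cos\frac{j\pi}{n+1}$. Yet each fixed point inside the ellipse with semiaxes $5/8$ and $3/8$ becomes an eigenvalue after a perturbation of norm $2^{-\Omega(n)}$ [16]. The usual remedy is to carry $\Omega(n)$ bits, and then $n^2$ flops cost $n^3$ bit operations.

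Nearly linear eigensolvers are available for Hermitian HSS matrices [14]. For dense non-Hermitian matrices, backward stable diagonalization takes nearly matrix multiplication time [2], and a deterministic method in exact arithmetic is given in [3]. Forward accuracy has been more expensive. The characteristic polynomial algorithm of Kaltofen and Villard [9], followed by root finding [15], gives the eigenvalues of an integer matrix in $\tilde{\mathcal O}(n^{2.698})$ bit operations. The largest eigenvalue of a symmetric matrix costs $\tilde{\mathcal O}(n^\omega)$ [12], and a forward-accurate Jordan decomposition costs $\tilde{\mathcal O}(n^{\omega+3})$ [4].

We prove three results for matrices given exactly in structured form. Each holds with probability $1-\mathcal O(1/n)$, and they are collected in Theorem 6.1.

The first is that the true eigenvalues of every such matrix can be found in $\tilde{\mathcal O}(r^{\omega-2}n^2)$ bit operations. The factor $r$ in [20] thus becomes $r^{0.372}$ by [1], and $r^{1/4+o(1)}$ by the recent bound in [13]. Running a structured determinant algorithm modulo enough primes would cost $\tilde{\mathcal O}(r^{\omega-1}n^2)$. We save a factor $r$ by passing through block Krylov sequences whose entries are short integers. The bound holds up to $r=n$. The algebraic counterpart of that endpoint, the determinant over a ring, is the subject of recent work by Villard [19], and no priority is claimed for the dense case.

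The second is that vectors with small residuals can be found at the same cost. For this we keep the Trapezoidal filter, the quadsection, and the threshold $r$ of [20], and add a structured regularization that makes their success provable. For diagonalizable $A$, the vectors approximate an eigenbasis, with an error that depends on the conditioning.

The third removes that dependence. For simple eigenvalues with a known gap bound, the true unit eigenvectors cost $\tilde{\mathcal O}(r^\omega n^2)$ bit operations, even if the eigenvector matrix is exponentially ill conditioned. The idea is that a block of order $m$ needs only $\tilde{\mathcal O}(m)$ bits of precision, on average over the eigenvalues. We know of no earlier subcubic bit complexity bound for this task, even for nonsymmetric tridiagonal matrices.

Section 2 describes the structured forms. Sections 3, 4, and 5 develop the three techniques, and Section 6 assembles the eigensolver. We use the following notation.

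- $\omega\le3$ is a fixed number larger than the matrix multiplication exponent in characteristic zero.
- $L=b+\log(n/\varepsilon)$, where $b$ is the bit length of the data, and $\tilde{\mathcal O}$ hides factors $L^{\mathcal O(1)}$.
- A quantity is *moderate* if it is at most $2^{L^{\mathcal O(1)}}$. A positive tolerance is *admissible* if its reciprocal is moderate.
- $\chi(z)=\det(zI-A)$ has the roots $\lambda_1,\dots,\lambda_n$. We write $z-A$ for $zI-A$, and $\|\cdot\|$ is the 2-norm.

## 2. Rank structured forms and working precision

Partition the indices along a perfect binary tree of depth $l\le\log_2n$ whose leaves have between $r$ and $2r$ indices. Node $i$ has $n_i$ indices. At a nonleaf node with children $c_1,c_2$, a hat denotes a block diagonal matrix, as in $\hat D_i=\operatorname{diag}(D_{c_1},D_{c_2})$. We say that $A=D_{\rm root}$ is in *split form of rank $r$* if the leaf matrices $D_i$ are given and

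$$D_i=\hat D_i+Y_iZ_i^T,\qquad Y_i,Z_i\in\mathbb C^{n_i\times 2r}, \tag{2.1}$$

at the other nodes. All the data lie in $2^{-b}\mathbb Z[\mathbf i]$ and have modulus at most $2^b$.

Banded and hierarchically off-diagonal low-rank matrices have this form. An HSS form on such a tree is converted by multiplying out its nested bases. This takes $\tilde{\mathcal O}(r^{\omega-1}n)$ bit operations and increases $b$ to $\tilde{\mathcal O}(1)$.

We also need nested bases. Fix $U_{\rm root}$ and $V_{\rm root}$ with the same number, at most $r$, of columns. Let $U_i$ collect the rows belonging to $i$ of $U_{\rm root}$ and of $Y_k$ for all proper ancestors $k$. Define $V_i$ likewise from $V_{\rm root}$ and $Z_k$. These matrices have $\tilde{\mathcal O}(r)$ columns, and there are 0/1 matrices $B_i,R_i$ with

$$D_i=\hat D_i+\hat U_iB_i\hat V_i^T,\qquad U_i=\hat U_iR_i,\qquad V_i=\hat V_iR_i .$$

Put $F_i(t)=tV_i^T(I-tD_i)^{-1}U_i$ and $\delta_i(t)=\det(I-tD_i)$. The Woodbury formula gives

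$$F_i=R_i^T\hat F_i(I-B_i\hat F_i)^{-1}R_i,\qquad \delta_i=\delta_{c_1}\delta_{c_2}\det(I-B_i\hat F_i). \tag{2.2}$$

Consider a computation with $\tilde{\mathcal O}(1)$ successive layers of matrix sums, products, and inversions, in which all operands and inverses have moderate norms. It amplifies errors by a moderate factor, so $\tilde{\mathcal O}(1)$ bits suffice for any admissible accuracy. Products are formed exactly from rounded operands, and inverses by Newton's iteration.

LEMMA 2.1. *If $|z|$ and all the norms $\|(z-D_i)^{-1}\|$ are moderate, then $(z-A)^{-1}$ can be applied to $\mathcal O(r)$ vectors of moderate norm, to any admissible accuracy, in $\tilde{\mathcal O}(r^{\omega-1}n)$ bit operations.*

*Proof.* At node $i$, append $Y_i$ to the right-hand sides, solve with $z-\hat D_i$ recursively, and apply the Woodbury formula. There are never more than $\mathcal O(r\log n)$ columns. The small matrix to be inverted has the moderate inverse $I+Z_i^T(z-D_i)^{-1}Y_i$. ∎

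*Gaussian* will mean having independent standard complex normal entries. Such matrices are rounded to $\tilde{\mathcal O}(1)$ bits, finely enough to preserve the estimates below. For a $k\times k$ Gaussian $\Gamma$ and any fixed $N$,

$$\Pr\{\|(N+\Gamma)^{-1}\|>\tau\}\le k^2/\tau^2. \tag{2.3}$$

Indeed, this event forces some column to lie within $\sqrt k/\tau$ of the span of the others.

## 3. Exact characteristic polynomials from short block sequences

**3.1. Motivations.** In this section we scale $A$ by a moderate power of two so that the data in (2.1) are Gaussian integers. For integer $n\times s$ matrices $G,H$ with $\tilde{\mathcal O}(1)$-bit entries, consider

$$M_k=G^TA^kH,\qquad 0\le k<2d,\qquad d=\lceil n/s\rceil. \tag{3.1}$$

The entries of these matrices have only $\tilde{\mathcal O}(n/s)$ bits. Kaltofen and Villard [9] recover spectral information from one such sequence. We start with $s\approx r$, where few primes are needed, and halve $s$ repeatedly. Trading dimension for precision in this way is reminiscent of high-order lifting [18].

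All primes $p$ will be congruent to 3 modulo 4, so that $\mathbb F=\mathbb Z[\mathbf i]/(p)$ is a field. We use standard fast algorithms for Chinese remaindering, gcds, and Hensel lifting [6].

**3.2. Computations modulo one prime.** We need the following results on a matrix over $\mathbb F[t]$ with dimensions $\mathcal O(w)$. Suppose its column degrees are bounded by nonnegative shifts with sum $\xi$.

- It has a right kernel basis whose shifted column degrees sum to at most $\xi$. The shifted degree of a vector is the maximum, over its entries, of degree plus shift. This basis can be computed, and multiplied on the left by a matrix obeying the same degree bounds, in $\tilde{\mathcal O}(w^{\omega-1}(\xi+w))$ field operations [21].
- If the matrix is square, its determinant has the same cost [11].

LEMMA 3.1. *For $r/2<s\le r$, the sequence (3.1) and $\chi$ can be computed modulo $p$ in $\tilde{\mathcal O}(r^{\omega-1}n)$ field operations.*

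*Proof.* Take $U_{\rm root}=H$ and $V_{\rm root}=G$, so that $F_{\rm root}=\sum_kM_kt^{k+1}$. At each node we compute $\delta_i$ and a fraction $F_i=P_iQ_i^{-1}$ such that $Q_i(0)$ is invertible and the column degrees of $\binom{Q_i}{P_i}$ sum to at most $n_i$. Note that $P_i(0)=0$.

At a leaf, let $\binom{N}{Q_i}$ be a kernel basis of $(I-tD_i,\ -U_i)$, with shift 1 on the first block and 0 on the second. Set $P_i=tV_i^TN$.

At a nonleaf node, let $\binom N{Q_i}$ be a kernel basis of $(\hat Q_i-B_i\hat P_i,\ -R_i)$. The shifts are the column degrees of $\binom{\hat Q_i}{\hat P_i}$ on the first block and 0 on the second. Set $P_i=R_i^T\hat P_iN$. By (2.2),

$$F_iQ_i=R_i^T\hat P_i(\hat Q_i-B_i\hat P_i)^{-1}R_iQ_i=P_i,\qquad \delta_i=\delta_{c_1}\delta_{c_2}\frac{\det(\hat Q_i-B_i\hat P_i)}{\det\hat Q_i}.$$

In both cases the shifts sum to at most $n_i$, and the new column degrees are bounded by the shifted degrees of the basis. The first block is invertible at $t=0$, so $Q_i(0)v=0$ implies $N(0)v=0$. A kernel basis has full column rank at $t=0$. Hence $Q_i(0)$ is invertible.

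Node $i$ costs $\tilde{\mathcal O}(r^{\omega-1}n_i)$. Expanding the $s\times s$ fraction at the root to order $2d$ costs $\tilde{\mathcal O}(s^\omega d)$, and $\chi$ is the reversal of $\delta_{\rm root}$. ∎

**3.3. Halving the block size.** Let $\mathcal H_d=(M_{j+k})_{0\le j,k<d}$, and let $\mathcal H_\infty$ be the infinite block Hankel matrix.

LEMMA 3.2. *If $\operatorname{rank}\mathcal H_d=\operatorname{rank}\mathcal H_\infty$ over $\mathbb F$, then $M_0,\dots,M_{4d-1}$ can be computed from (3.1) in $\tilde{\mathcal O}(s^\omega d)$ field operations.*

*Proof.* Let $M(t)=\sum M_kt^k$. Consider pairs of polynomial vectors with

$$Mq\equiv v \pmod{t^{2d}},\qquad \deg q\le d,\qquad\deg v<d. \tag{3.2}$$

The first $d$ block rows of $\mathcal H_\infty$ span all its rows, so (3.2) implies $Mq=v$ exactly. The first $d$ block columns span the next one, so the values $q(0)$ fill $\mathbb F^s$.

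A reduced approximant basis for the congruence, with shift 0 on $q$ and 1 on $v$, costs $\tilde{\mathcal O}(s^\omega d)$ [7]. Its columns of shifted degree at most $d$ generate all the solutions of (3.2). Choosing $s$ of them with independent $q(0)$ gives $M=PQ^{-1}$ with $Q(0)$ invertible. We expand this fraction to order $4d$. ∎

The hypothesis holds generically. If the entries of $G$ and $H$ are indeterminates, then both ranks equal the sum of the degrees of the $s$ largest invariant factors of $z-A$ [9, Sections 2 and 4]. For $s=1$, this is the degree of the minimal polynomial.

THEOREM 3.3. *With probability $1-\mathcal O(1/n)$, $\chi$ can be computed exactly in $\tilde{\mathcal O}(r^{\omega-2}n^2)$ bit operations.*

*Proof.* Let $s_0\in(r/2,r]$ be a power of two. Draw $n\times s_0$ matrices with independent entries uniform in $\{1,\dots,n^3\}$. For $s=s_0,s_0/2,\dots,1$, use their first $s$ columns in (3.1).

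For each $s$, fix a generically nonzero minor of $\mathcal H_d$ of maximal order. It has degree at most $2n$ in the random entries. By the Schwartz–Zippel lemma, all these minors remain nonzero with probability $1-\mathcal O(1/n)$.

Let $g$ be the squarefree part of $\chi$. Call $p$ *good* if $p>n$ and $p$ divides neither one of these minors nor the discriminant of $g$. Those numbers have $\tilde{\mathcal O}(n^2)$ bits in total. We need $\tilde{\mathcal O}(n)$ primes, so random primes with $\tilde{\mathcal O}(1)$ bits are all good with probability $1-\mathcal O(1/n)$. Specialization cannot increase the rank of $\mathcal H_\infty$. Thus Lemma 3.2 applies modulo each good prime.

*Initial sequence.* Apply Lemma 3.1 with $\tilde{\mathcal O}(n/r)$ primes and recover (3.1) for $s_0$ over $\mathbb Z[\mathbf i]$. This costs $\tilde{\mathcal O}(r^{\omega-2}n^2)$.

*Halving.* The sequence for $s/2$ consists of the leading blocks of at most $4d$ terms of the sequence for $s$. Its entries have $\tilde{\mathcal O}(d)$ bits. We obtain it by applying Lemma 3.2 with $\tilde{\mathcal O}(d)$ primes, at the cost

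$$\tilde{\mathcal O}(s^\omega d^2)=\tilde{\mathcal O}(s^{\omega-2}n^2).$$

The reductions and reconstructions cost $\tilde{\mathcal O}(s^2d^2)=\tilde{\mathcal O}(n^2)$.

*Recovery of $\chi$.* For $s=1$ and good $p$, the minimal polynomial $f$ of the scalar sequence is the reduction of that of $A$. Hence $f/\gcd(f,f')\equiv g$. Every monic divisor of $\chi$ has coefficients with $\tilde{\mathcal O}(n)$ bits, so $\tilde{\mathcal O}(n)$ primes give $g$ at the cost $\tilde{\mathcal O}(n^2)$.

Write $g=\prod_kg_k$ and $\chi=\prod_kg_k^k$. Lemma 3.1 and a squarefree factorization give the pairwise coprime $g_k$ modulo one good prime. Hensel lifting of $g=\prod g_k$ recovers them exactly in $\tilde{\mathcal O}(n^2)$ bit operations. This way of restoring the multiplicities is also used in [5, 9]. ∎

Now undo the scaling. For $\beta\ge n\log n$, Pan's algorithm [15] finds $z_1,\dots,z_n$ with

$$\Big\|\chi-\prod_j(z-z_j)\Big\|_1\le2^{-\beta}\|\chi\|_1 \tag{3.3}$$

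in $\tilde{\mathcal O}(n\beta)$ bit operations, where $\|\cdot\|_1$ sums the moduli of the coefficients. The difference in (3.3) is at most $4^n2^{-\beta}$ on $|z|\le2$. Outside the disks of radius $\varepsilon/(2n)$ about the eigenvalues, $|\chi|\ge(\varepsilon/(2n))^n$. Apply Rouché's theorem to the components of the union of these disks. It shows that $\beta=\mathcal O(n\log(n/\varepsilon))$ gives $|z_j-\lambda_j|\le\varepsilon$ after renumbering.

## 4. Contour-integral solution of many shifted systems

One step of inverse iteration for each eigenvalue requires $n$ shifted solutions. Separate factorizations would cost $r^{\omega-1}n^2$. We share each factorization among up to $r$ nearby shifts.

**4.1. Structured regularization.** Gaussian regularization of the resolvent is central to [2], and low-rank perturbations are studied in [17]. The following version preserves (2.1).

LEMMA 4.1. *Let $\delta$ be admissible, and let $\mathcal G\subset\{|z|\le20\}$ consist of a moderate number of circles and points. Small random changes to the data in (2.1) give a split form $\tilde A$ of rank $r$, with $\tilde{\mathcal O}(1)$-bit data, such that the following holds with probability $1-\mathcal O(1/n)$. We have $\|\tilde A-A\|\le\delta$, and $\|(z-\tilde D_i)^{-1}\|$ is moderate, uniformly over all nodes $i$ and all $z\in\mathcal G$.*

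*Proof.* Add $\theta$ times a Gaussian matrix to each leaf $D_i$ and to each $Y_i$ and $Z_i$. Choose an admissible $\theta$ such that $\|\tilde A-A\|\le\delta/2$ whenever all the Gaussian entries have modulus at most $n$. By (2.3), all $\sigma_{\min}(\tilde Z_i)\ge\theta/n^3$ with probability $1-\mathcal O(1/n)$. Fix such $\tilde Z_i$, with Gaussian entries bounded by $n$.

Fix $z$ and a nonleaf node $i$, and condition on its children. Let $N=z-\tilde D_i$, and let $K$ be the larger of the two resolvent norms at the children. Take a unitary matrix $(Q_1,Q_2)$ with $Q_1$ spanning $\ker\tilde Z_i^T$. Then $NQ_1$ does not depend on $\tilde Y_i$, and $\sigma_{\min}(NQ_1)\ge1/K$. A unitary transformation on the left, also independent of $\tilde Y_i$, turns $N(Q_1,Q_2)$ into

$$\begin{pmatrix}N_{11}&N_{12}\\0&N_{22}\end{pmatrix},\qquad N_{22}=N_0-\theta\,\Gamma\,\tilde Z_i^TQ_2 .$$

Here $N_0$ is fixed, $\Gamma$ is a $2r\times2r$ Gaussian matrix, and $\sigma_{\min}(\tilde Z_i^TQ_2)\ge\theta/n^3$. Therefore

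$$\|N^{-1}\|\le K+(1+K\|N\|)\,\|N_{22}^{-1}\|,$$

and $\|N_{22}^{-1}\|^{3/2}$ has moderate conditional expectation by (2.3). The right-hand side grows only linearly with $K$.

Let $m_i$ be the expectation of $\|(z-\tilde D_i)^{-1}\|^{3/2}$ times the indicator that all Gaussian entries in the subtree of $i$ are bounded by $n$. On that event $\|N\|$ is moderate. Thus $m_i\le\mu(1+m_{c_1}+m_{c_2})$ for a moderate $\mu$, and (2.3) bounds $m_i$ at the leaves. Since $l\le\log_2n$, all the $m_i$ are moderate.

Cover $\mathcal G$ by a $1/(2\tau)$-net, whose size is a moderate multiple of $\tau$. By Markov's inequality, the probability that the entries are bounded and some resolvent norm exceeds $\tau$ on the net is at most a moderate multiple of $\tau^{-1/2}$. This is below $1/n$ for a moderate $\tau$. The norms are then at most $2\tau$ on all of $\mathcal G$. Sufficiently fine rounding changes this by at most a factor of 2. ∎

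**4.2. Solution in one subregion.** Let $z_1,\dots,z_n$ be shifts with $|z_j|<2$ and $a=\tilde{\mathcal O}(1)$ fractional bits. Quadsect $[-2,2)^2$ into half-open squares, down to side $2^{-a}$. Let $\mathcal G$ consist of the shifts and, for every square with center $c$ and side $h$, the circles about $c$ of radii $2h$ and $4h$. Fix $\tilde A$ as in Lemma 4.1. Call a square *light* if its larger circle encloses at most $r$ eigenvalues of $\tilde A$.

The $q$-point Trapezoidal rule on the smaller circle gives the filter

$$\phi(z)=\sum_{k=1}^q\frac{w_k}{\zeta_k-z}=\frac1{1-((z-c)/(2h))^q},\qquad \zeta_k=c+2he^{2\pi\mathbf ik/q},\quad w_k=\frac{\zeta_k-c}q .$$

Put $\Phi=\phi(\tilde A)$. For a shift $z_j$ in the square and a vector $g_j$, define

$$x_j^\star=(z_j-\tilde A)^{-1}g_j,\qquad v_j=\sum_k\frac{w_k}{\zeta_k-z_j}(\zeta_k-\tilde A)^{-1}g_j .$$

The resolvent identity gives

$$\phi(z_j)x_j^\star=\Phi x_j^\star+v_j,\qquad |\phi(z_j)|\ge1/2. \tag{4.1}$$

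Algorithm 1 looks for $x_j^\star$ in the span of the $v_j$ and a random sample of the range of $\Phi$, as in [8].

**Algorithm 1** *Solution of at most $r$ systems with shifts in one square*

1. Draw an $n\times r$ Gaussian $\Omega$. Form $(\Phi\Omega,v_1,v_2,\dots)$ and pad it with zeros to $2r$ columns. Add $2^{-q}$ times a Gaussian matrix to obtain $S$.
2. Draw an $n\times2r$ Gaussian $\Psi$ and form $C=(\Psi^*S)^{-1}\Psi^*\tilde AS$. If $n<2r$, use $S=\Psi=I$ instead.
3. Diagonalize $C$ approximately, and use the result to solve $(z_j-C)y_j=(\Psi^*S)^{-1}\Psi^*g_j$ for all $j$.
4. Set $x_j=Sy_j$ and test the residuals $\|(z_j-\tilde A)x_j-g_j\|$.

Step 3 uses the following theorem from [2]. For $C$ of order $k$ with $\|C\|\le1$, one can find a diagonal $\Lambda$ and an $X$ with $\|C-X\Lambda X^{-1}\|\le\tau$ and $\|X\|\|X^{-1}\|\le32k^{2.5}/\tau$. The cost is $k^\omega\operatorname{polylog}(k/\tau)$ bit operations, and the success probability is at least $1-14/k$. We scale $C$, pad it to order at least 28, check the result, and repeat if necessary.

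LEMMA 4.2. *Let $\eta$ be admissible and the $\|g_j\|$ moderate. For a suitable $q=\tilde{\mathcal O}(1)$, Algorithm 1 costs $\tilde{\mathcal O}(r^{\omega-1}n)$ bit operations. In a light square, all its residuals are at most $\eta$, except with any prescribed admissible probability.*

*Proof.* We may suppose $n\ge2r$, since otherwise only step 3 is needed. Let $\Pi$ be the spectral projector of $\tilde A$ for the larger circle. Since $\phi$ is analytic outside that circle and vanishes at infinity,

$$\Phi(I-\Pi)=-\frac1{2\pi\mathbf i}\oint_{|\zeta-c|=4h}\phi(\zeta)(\zeta-\tilde A)^{-1}\,d\zeta .$$

Thus $\|\Phi-\Phi\Pi\|\le\mu2^{-q}$, while $\operatorname{rank}\Phi\Pi\le r$. In this proof, $\mu$ denotes moderate bounds independent of $q$.

Take an $n\times r$ isometry $W$ with $\Phi\Pi=\Phi\Pi WW^*$, and put $u=(W^*\Omega)^{-1}W^*x_j^\star$. Then $\Phi\Pi\Omega u=\Phi\Pi x_j^\star$, and $\|u\|\le\mu$ by (2.3). It follows from (4.1) that $\|x_j^\star-Sy\|\le\mu2^{-q}$ for some $y$.

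Let $T=(z_j-\tilde A)S$, and let $Q$ be an orthonormal basis of its range. For the exact solution $y_j$ in step 3,

$$g_j-Ty_j=\big(I-Q(\Psi^*Q)^{-1}\Psi^*\big)(g_j-Ty).$$

The matrix $\Psi^*Q$ is square and Gaussian. By (2.3), the residual is at most $\mu2^{-q}$, which is far below $\eta$ for a suitable $q$.

With $q$ now fixed, (2.3) shows that $1/\sigma_{\min}(S)$ is moderate. Hence so are $\|(\Psi^*S)^{-1}\|$ and the norm of $(z_j-C)^{-1}=(\Psi^*T)^{-1}\Psi^*S$. An admissible backward error in step 3 therefore suffices.

The work consists of $q$ uses of Lemma 2.1, a structured multiplication with $\mathcal O(r)$ columns in each of steps 2 and 4, and dense operations of size $n\times\mathcal O(r)$. The precision and the time limit are fixed in advance, so the cost bound also holds in squares that are not light. ∎

THEOREM 4.3. *With probability $1-\mathcal O(1/n)$, all $n$ systems $(z_j-\tilde A)x_j=g_j$ can be solved with residuals at most an admissible $\eta$ in $\tilde{\mathcal O}(r^{\omega-2}n^2)$ bit operations.*

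*Proof.* Start from the largest square. In each visited square, apply Algorithm 1 to its shifts in batches of at most $r$. Quadsect the square if a residual test fails. A square of side $2^{-a}$ contains at most one distinct shift, and there we use Lemma 2.1 directly.

By Lemma 4.2, applied with a smaller tolerance to leave a margin for the test, no light square is subdivided, with the stated probability. On each level, an eigenvalue of $\tilde A$ lies inside $\mathcal O(1)$ of the larger circles. Hence only $\mathcal O(n/r)$ squares on that level are not light. Each of the $a+3$ levels therefore has $\mathcal O(n/r)$ visited squares and $\mathcal O(n/r)$ batches. ∎

## 5. Eigenvectors without condition numbers

In this section the eigenvalues are simple and at least $\gamma\le1$ apart, and $L$ is increased by $\log(1/\gamma)$. We again scale the data to Gaussian integers, which does not decrease the gaps.

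Perturbing $A$ could now destroy its eigenvectors. Instead, we randomize the way in which it is split.

**5.1. Random splitting.** For a node $i$ at depth $l_i$, let $k_i=\min(n_i,2rl_i+1)$. Draw $n_i\times k_i$ matrices $G_i,H_i$ with independent entries uniform in $\{1,\dots,n^4\}$, and put

$$D_i'=D_i+G_iH_i^T,\qquad d_i(z)=\det(z-D_i'),\qquad \ell_{ij}=\max\{0,-\log_2|d_i(\lambda_j)|\}.$$

The $D_i'$ satisfy a recursion (2.1) with $\tilde{\mathcal O}(r)$ columns, since each parent can subtract the terms added at its children. At the root, $D'_{\rm root}=A+uv^T$ for two random vectors $u,v$.

LEMMA 5.1. *With probability $1-\mathcal O(1/n)$, every node $i$ satisfies*

$$\max_j\ell_{ij}=\tilde{\mathcal O}(n),\qquad \sum_j\ell_{ij}=\tilde{\mathcal O}(nn_i).$$

*Proof.* Fix $i$ and $\lambda=\lambda_j$. We first show that $\lambda-D_i$ has a minor of order $n_i-k_i$ with modulus at least $2^{-\tilde{\mathcal O}(n)}$. If $k_i=n_i$, the empty minor will do, so let $k_i=2rl_i+1<n_i$.

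The trace of $\operatorname{adj}(\lambda-A)$ is $\chi'(\lambda)$, and $|\chi'(\lambda)|\ge\gamma^n$. Hence the $n-1$ largest singular values of $\lambda-A$ have product at least $\gamma^n/n$. Remove the terms $Y_kZ_k^T$ of the proper ancestors of $i$. This is a change of rank at most $k_i-1$, and it leaves a block diagonal matrix with $\lambda-D_i$ as one block.

All the singular values involved are moderate. By interlacing, the $n-k_i$ largest singular values of the block diagonal matrix have product at least $2^{-\tilde{\mathcal O}(n)}$. At least $n_i-k_i$ of them come from $\lambda-D_i$, so the same type of bound holds for the product of its $n_i-k_i$ largest singular values. This product is the norm of a compound matrix of order at most $2^n$, which gives the required minor.

By the Cauchy–Binet formula, $d_i(\lambda)$ is affine in each entry of $G_i$ and $H_i$ and has total degree at most $2k_i$. Up to sign, the minor just found is the coefficient of a monomial of degree $2k_i$. Fix the variables outside this monomial, which does not change its coefficient. For $\alpha\ne0$,

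$$|\alpha\xi+\beta|\ge|\alpha|/2\quad\text{for all but at most one integer }\xi. \tag{5.1}$$

Apply (5.1) to the remaining variables one at a time. We get $|d_i(\lambda)|\ge2^{-\tilde{\mathcal O}(n)}$, except with probability $2k_i/n^4$. A union bound over $i$ and $j$ proves the first estimate.

The product $\prod_jd_i(\lambda_j)$ is the resultant of $\chi$ and $d_i$. It is a nonzero Gaussian integer, so its modulus is at least 1. Each factor has modulus at most $2^{\tilde{\mathcal O}(n_i)}$, and the second estimate follows. ∎

**5.2. Recovery with adaptive precision.** We use fast approximate multipoint evaluation [10]. Take a polynomial of degree at most $m$ with $\tilde{\mathcal O}(m)$-bit coefficients, and $N$ points of moderate modulus. For $e\ge m$, its values can be found with absolute error $2^{-e}$ in $\tilde{\mathcal O}((m+N)e)$ bit operations, reading $\tilde{\mathcal O}(e)$ bits of each point.

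THEOREM 5.2. *With probability $1-\mathcal O(1/n)$, a vector within $\varepsilon$ of a unit eigenvector can be computed for every $\lambda_j$, in a total of $\tilde{\mathcal O}(r^\omega n^2)$ bit operations.*

*Proof.* We first compute $\chi$. On a circle of radius $\rho\le\gamma/2$ about an eigenvalue, $|\chi|\ge\rho(\gamma/2)^{n-1}$. By Rouché's theorem, (3.3) with $\beta=\tilde{\mathcal O}(n)$ thus gives every eigenvalue to $\tilde{\mathcal O}(n)$ bits, at the cost $\tilde{\mathcal O}(n^2)$.

*A recursion for the eigenvector.* Fix $\lambda=\lambda_j$ and a unit eigenvector $\bar x$. Since $(\lambda-D'_{\rm root})\bar x=-u\,v^T\bar x$, the vector

$$x=(\lambda-D'_{\rm root})^{-1}u=-\bar x/(v^T\bar x)$$

is an eigenvector. By (5.1), $1/\|v\|\le\|x\|\le2\sqrt n$, except with probability $n^{-4}$. It is therefore enough to find $x$ to an admissible absolute accuracy.

Form the nested bases of Section 2 for the matrices $D_i'$, with $U_{\rm root}=u$ and $V_{\rm root}=v$. Let $x^{(i)}$ be the part of $x$ at node $i$. Starting from $f_{\rm root}=1$, we have $(\lambda-D_i')x^{(i)}=U_if_i$, where

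$$\binom{f_{c_1}}{f_{c_2}}=R_if_i+B_i\hat V_i^Tx^{(i)}=T_i(\lambda)f_i,\qquad T_i(z)=R_i+B_i\hat V_i^T(z-D_i')^{-1}U_i. \tag{5.2}$$

The first equality shows that every $\|f_i\|$ is moderate. At a leaf, put $T_i(z)=(z-D_i')^{-1}U_i$, so that $x^{(i)}=T_i(\lambda)f_i$.

*Precomputation.* The entries of $d_iT_i$ are polynomials of degree at most $n_i$ with Gaussian integer coefficients of $\tilde{\mathcal O}(n_i)$ bits. The same holds for $\delta_i$ and $\delta_iF_i$. At a nonleaf node, $T_i(1/t)=(I-B_i\hat F_i(t))^{-1}R_i$.

We compute these polynomials from the leaves up, using (2.2) modulo $t^{n_i+1}$ and modulo $\tilde{\mathcal O}(n_i)$ primes. The matrices to be inverted equal $I$ at $t=0$, so no pivoting is needed. Node $i$ costs $\tilde{\mathcal O}(r^\omega n_i^2)$, and the total is $\tilde{\mathcal O}(r^\omega n^2)$.

*Precision.* Let $e_{ij}=n_i+\max_k\ell_{kj}$, where $k$ runs over the subtree of $i$. The sizes $n_k$ in that subtree sum to $\tilde{\mathcal O}(n_i)$. Lemma 5.1 therefore gives

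$$\max_je_{ij}=\tilde{\mathcal O}(n),\qquad\sum_je_{ij}=\tilde{\mathcal O}(nn_i). \tag{5.3}$$

Throughout the subtree, $\|T_k(\lambda_j)\|\le2^{\tilde{\mathcal O}(e_{ij})}$. An error committed at node $i$ in (5.2) is multiplied by at most $l$ such matrices on its way to a leaf. It is thus enough to commit an absolute error of at most $2^{-L^Ce_{ij}}$ there, for a sufficiently large constant $C$.

With this choice the computed $f_i$ stay moderate. So at node $i$ we need only $\tilde{\mathcal O}(e_{ij})$ bits of $f_i$, of $\lambda_j$, and of the values of $d_i$ and $d_iT_i$.

*Cost.* At node $i$, group the eigenvalues into $\tilde{\mathcal O}(1)$ classes in which $e_{ij}$ varies by at most a factor of 2. By (5.3), evaluating one polynomial on all the classes costs

$$\tilde{\mathcal O}\Big(n_i\max_je_{ij}+\sum_je_{ij}\Big)=\tilde{\mathcal O}(nn_i).$$

Adequate estimates of the $\ell_{ij}$ are found beforehand at the same cost. Starting from $n_i$ bits, we double the precision for those $j$ whose value $d_i(\lambda_j)$ is not yet separated from zero.

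Each node has $\tilde{\mathcal O}(r^2)$ polynomials, and the products in (5.2) cost $\tilde{\mathcal O}(r^2\sum_je_{ij})$. Summing over the tree gives $\tilde{\mathcal O}(r^2n^2)$. Finally we normalize the vectors. ∎

## 6. The eigensolver and its complexity

**6.1. Algorithm for all eigenpairs.** Let $\varepsilon_1$ be a power of two between $\varepsilon/(14n^3)$ and $\varepsilon/(7n^3)$.

**Algorithm 2** *Forward-accurate structured eigensolver*

1. Compute $\chi$ by Theorem 3.3.
2. Approximate its roots within $\varepsilon_1$ by dyadic numbers with $\tilde{\mathcal O}(1)$ bits. Add $2\varepsilon_1$ to each to obtain $z_j$.
3. Form $\tilde A$ by Lemma 4.1 with $\delta=\varepsilon_1^2$.
4. For independent Gaussian vectors $g_j$, solve $(z_j-\tilde A)x_j=g_j$ by Theorem 4.3 with $\eta=\delta/(8n)$.

THEOREM 6.1. *Let $A$ be given exactly in HSS or split form of rank $r$ as in Section 2, with $\|A\|\le1$, and let $0<\varepsilon<1/2$. Each of the following holds with probability $1-\mathcal O(1/n)$.*

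1. *Algorithm 2 uses $\tilde{\mathcal O}(r^{\omega-2}n^2)$ bit operations. It computes $\chi$ exactly. With the eigenvalues suitably numbered and counted by algebraic multiplicity,*
$$|z_j-\lambda_j|\le\varepsilon,\qquad\|Ax_j-z_jx_j\|\le\varepsilon\|x_j\|,\qquad x_j\neq0,\qquad 1\le j\le n.$$
2. *Suppose that $A$ is diagonalizable, that its spectral projectors have norms at most $\kappa$, and that its distinct eigenvalues are at least $\gamma\le1$ apart. Then $A$ has an eigenvector matrix with condition number $\mathcal O(\kappa n^3)$ whose $j$th column makes an angle $\mathcal O(\kappa\varepsilon/\gamma)$ with $x_j$.*
3. *Suppose that the eigenvalues are simple and that a lower bound $\gamma\le1$ on their distances is given. Then unit eigenvectors for all of them can be computed with forward error at most $\varepsilon$ in $\tilde{\mathcal O}(r^\omega n^2)$ bit operations, with $L$ increased by $\log(1/\gamma)$.*

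*Proof.* Part 3 is Theorem 5.2. The cost in part 1 follows from Theorem 3.3, (3.3), and Theorem 4.3. Step 2 gives $\varepsilon_1\le|z_j-\lambda_j|\le3\varepsilon_1$.

Let $y_j$ be a unit left eigenvector for $\lambda_j$. With probability $1-\mathcal O(1/n)$, we have $|y_j^*g_j|\ge1/n$ and $\|g_j\|\le n$ for all $j$. Then $\|x_j\|\ge1/(8n)$, so

$$(z_j-A)x_j=g_j+e_j,\qquad\|e_j\|\le2\varepsilon_1^2\|x_j\|. \tag{6.1}$$

Multiplying by $y_j^*$ gives $1/n\le5\varepsilon_1\|x_j\|$. Hence $\|(z_j-A)x_j\|\le7n^2\varepsilon_1\|x_j\|\le\varepsilon\|x_j\|$, which proves part 1.

For part 2, let $\Pi_j$ be the spectral projector for $\lambda_j$, and consider the eigenvectors $\Pi_jg_j$. Choose a unit vector $w$ in the range of $\Pi_j$ that is orthogonal to the other vectors $\Pi_kg_k$ with $\lambda_k=\lambda_j$. The functional $w^*\Pi_j$ is independent of $g_j$ and annihilates every $\Pi_kg_k$ with $k\ne j$. Except with probability $\mathcal O(n^{-2})$, the vector $\Pi_jg_j$ is therefore at distance at least $1/n$ from the span of the others. All these vectors have norms at most $\kappa n$, which proves the bound on the condition number.

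For the angles we may assume $\varepsilon_1\le\gamma/12$, since the claim is trivial otherwise. Then $\|(z_j-A)^{-1}\|\le n\kappa/\varepsilon_1$, and (6.1) gives

$$x_j-(z_j-A)^{-1}e_j=\frac{\Pi_jg_j+e_j'}{z_j-\lambda_j},\qquad\|e_j'\|\le\frac{6n^2\kappa\varepsilon_1}{\gamma}.$$

Here $\|(z_j-A)^{-1}e_j\|\le2n\kappa\varepsilon_1\|x_j\|$ and $\|\Pi_jg_j\|\ge1/n$. The angle is thus $\mathcal O(n^3\kappa\varepsilon_1/\gamma)=\mathcal O(\kappa\varepsilon/\gamma)$. ∎

**6.2. Applications and limitations.** For matrices of bounded bandwidth, for scaled companion matrices, and whenever $r=\tilde{\mathcal O}(1)$, both bounds are $\tilde{\mathcal O}(n^2)$. This is optimal up to the hidden factors if the eigenvectors are written out. In particular, part 3 applies at this cost to every tridiagonal matrix with simple eigenvalues and inverse polynomial gaps, including exponentially nonnormal ones such as the example in Section 1.

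The gain in the power of $r$ relies on fast matrix multiplication. With $\omega=3$, part 1 has the same order as the count in [20], up to the hidden factors, but it counts bit operations and carries a guarantee. If a matrix is only approximately rank structured, the forward errors refer to its structured approximation. The algorithms have not been implemented.

## 7. Conclusions

We have replaced the conditional $\mathcal O(rn^2)$ flop count of [20] by a randomized $\tilde{\mathcal O}(r^{\omega-2}n^2)$ bit complexity bound. It covers every exactly represented matrix of rank structure $r$, with forward errors for the eigenvalues and residual bounds for the vectors. For simple, separated eigenvalues, forward-accurate eigenvectors cost $\tilde{\mathcal O}(r^\omega n^2)$, whatever their conditioning. It remains open whether $r^\omega$ can be lowered to $r^{\omega-2}$ in this last bound, and whether its dependence on the gap can be removed.
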